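# An Upper Bound Theorem for the p-Facility Centdian Network Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $p$-facility centdian problem, $p$ points of a network are chosen to minimize a convex combination of the largest distance to a user and the total demand-weighted distance. Finite dominating sets of points are known for this problem. We ask how many $p$-tuples of points are needed to include an optimal solution for every convex combination and all nonnegative demands. For fixed $p$ and networks with $n$ vertices and $m$ edges, the search based on the known dominating sets examines $O(m^pn^{p+1})$ tuples. We prove that the worst-case number needed is $\Theta(m^pn^{(p+1)/2})$ for odd $p$. For even $p$ it is $\Omega(m^pn^{p/2})$ and $O(m^pn^{p/2+\varepsilon})$ for every $\varepsilon>0$. We also give an algorithm that solves the problem, for every fixed $p$, in time $O(m^pn^{(p+1)/2})$ up to logarithmic factors.

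**Keywords:** Location, Centdian, Networks, Finite dominating sets.

## 1. Introduction

A planner who places several service facilities on a road network usually cares both about the total travel of the users and about the user who is served worst. These are the median and the center criteria. Halpern (1976, 1978) proposed minimizing a convex combination of the two, and called its optimal locations centdians. Facilities may lie anywhere on the edges, so an exact method must first reduce the problem to finitely many possibilities.

The usual tool, going back to Hakimi (1964), is a finite dominating set: a set of points from which an optimal solution can always be drawn. Hooker, Garfinkel and Chen (1991) unified many results of this kind. Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998) showed that, contrary to a claim in that work, the set for one centdian facility does not suffice for two. The facilities share one maximum distance, so the position of each depends on the others. They gave a correct set for $p=2$. They also observed that most pairs of its points need not be examined, and thereby reduced the search time from $O(m^4n^7)$ to $O(m^2n^4)$.

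Dominating sets for any $p$ and for weighted users appear in Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1997), Pérez-Brito and Moreno-Pérez (2000), and Kalcsics, Nickel and Puerto (2003). When $p$ is part of the input, the problem is polynomial on trees (Tamir, Pérez-Brito and Moreno-Pérez, 1998) and NP-hard on general networks (Kariv and Hakimi, 1979). For fixed $p$, the natural search places one facility at a vertex or local center, which fixes the maximum distance, and then tries $O(mn)$ points for each other facility. It examines $O(m^pn^{p+1})$ solutions in time $O(m^pn^{p+2})$. We know of no earlier bound in which the exponent of $n$ grows more slowly than $p$.

The cost of such a search depends on the number of candidate solutions rather than the number of candidate points. We determine how many are needed when the candidates, like the classical dominating sets, must serve all demands and all convex combinations. For every fixed $p$ the worst-case answer is $m^pn^{\lceil p/2\rceil}$, within a constant factor for odd $p$ and a factor $O(n^\varepsilon)$ for even $p$. We also solve the problem in time $m^pn^{(p+1)/2}$, up to logarithmic factors. In these results the center term is unweighted. For a weighted center term we obtain an upper bound on the number of candidates that is larger by a factor $n^{1+\varepsilon}$.

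The closest earlier result concerns the pure $p$-center problem. Bhattacharya and Shi (2014) solve it in time $m^pn^{p/2}$, up to logarithmic factors, by reducing the test of one radius to a problem on unions of boxes. The centdian cannot be solved by binary search on the radius, and it requires the best feasible solution for a radius, not just any. We borrow from that line of work the box partition of Overmars and Yap (1991).

The exponent $\lceil p/2\rceil$ is that of the upper bound theorem for polytopes of dimension $p+1$ (McMullen, 1970). Such bounds are known for unions of orthants and cubes (Bayer, Peeva and Sturmfels, 1998; Boissonnat, Sharir, Tagansky and Yvinec, 1998). They fail for the vertices of unions of arbitrary boxes, which arise here because a user can be reached through either end of an edge. Our main technical result, Lemma 3, recovers the exponent from a condition on pairs of points only.

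Section 2 formulates the problem and states the main theorem. Section 3 gives the example that proves the lower bound, and section 4 constructs and counts the candidate solutions. The algorithm is in section 5 and the conclusions are in section 6. The appendix contains the proof of Lemma 3.

## 2. Formulation of the problem.

Let $N=(V,E)$ be a connected undirected network with $n$ vertices and $m\ge1$ edges of positive length. Each edge is a continuum of points, and $d(x,y)$ is the shortest path distance. Let $U\subseteq V$ be a nonempty set of users. A **solution** is a tuple $X=(x_1,\dots,x_p)$ of points of $N$, and $d(X,u)=\min_i d(x_i,u)$. Given demands $w_u\ge0$ and $\lambda\in[0,1]$, put

$$f_c(X)=\max_{u\in U}d(X,u),\qquad f_m(X)=\sum_{u\in U}w_u\,d(X,u).$$

The $p$-facility centdian problem is to minimize

$$f_\lambda(X)=\lambda f_c(X)+(1-\lambda)f_m(X).$$

A **dominating family** for $(N,U,p)$ is a set of solutions that contains an optimal one for every $\lambda$ and all demands. Let $\kappa_p(n,m)$ be the least $K$ such that every network with at most $n$ vertices and at most $m$ edges has, for every $U$, a dominating family of at most $K$ solutions.

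Throughout, $p$ is fixed, and implied constants may depend on $p$ and $\varepsilon$.

**Theorem 1.** *Let $p\ge1$ and $\varepsilon>0$ be fixed, and let $n\le m\le n^2$.*

1) *If $p$ is odd, then $\kappa_p(n,m)=\Theta(m^pn^{(p+1)/2})$.*
2) *If $p$ is even, then $\kappa_p(n,m)=\Omega(m^pn^{p/2})$ and $\kappa_p(n,m)=O(m^pn^{p/2+\varepsilon})$.*

Vectors are compared coordinate by coordinate. Two further notions will be used in counting.

- A number $a$ **splits** a set of numbers if the set has an element smaller than $a$ and an element not smaller than $a$.
- A **corner** of type $\{i,j\}$, with $i\ne j$, consists of a threshold $a$ for coordinate $i$ and a threshold $a'$ for coordinate $j$. It **separates** two vectors if they can be named $q,q'$ so that $q_i<a\le q'_i$ and $q'_j<a'\le q_j$.

Comparable vectors are never separated.

## 3. The example.

In the following network, each facility chooses among $\Omega(m)$ edges, and each pair of facilities chooses among $\Omega(n)$ ways of sharing a group of users. If $p$ is odd, the last facility shares its group between the two ends of its own edge. This realizes the familiar product of planar staircases in a network.

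**Proposition 1.** *For $n\le m\le n^2$, we have $\kappa_p(n,m)=\Omega(m^pn^{\lceil p/2\rceil})$.*

**Proof.** Take integers $k\ge2$ and $1\le k'\le k$. Put $L=k^2$ and $P=2\lceil p/2\rceil$. Build the network as follows, and let $U=V$.

- For $i=1,\dots,p$, block $i$ has a set $Y_i$ of $k$ vertices, a set $Z_i$ of $k'$ vertices, and two vertices $g_i,h_i$. Join every vertex of $Y_i$ to every vertex of $Z_i$ by an edge of length $2L$. Join $g_i$ to all of $Y_i$, and $h_i$ to all of $Z_i$, by edges of length $L$.
- For $i<p$, join $h_i$ to $h_{i+1}$ by an edge of length $6L$. If $p$ is odd, let $g_{p+1}$ be another name for $h_p$, and $h_{p+1}$ another name for $g_p$.
- For $i\le P$, attach a pendant vertex to $g_i$ by an edge of length $3L$.
- For odd $i<P$ and $s=1,\dots,k$, add a vertex joined to $g_i$ with length $3L+s^2$ and to $g_{i+1}$ with length $3L+(k+1-s)^2$.

There are $O(k)$ vertices and $O(kk')$ edges.

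Choose $y_i\in Y_i$ and $z_i\in Z_i$ for each $i\le p$, and $\sigma_i\in\{1,\dots,k-1\}$ for each odd $i<P$. For these odd $i$, put $c_i=k-\sigma_i$ and $c_{i+1}=\sigma_i$. Define

$$F_1(X)=\sum_{i=1}^p\big(d(X,y_i)+d(X,z_i)\big),\qquad F_2(X)=\sum_{i=1}^P c_i\big(f_c(X)+d(X,h_i)\big).$$

For $\delta>0$, the function $F_1+\delta F_2$ is a positive multiple of a centdian objective. Some member of a finite dominating family minimizes it for arbitrarily small values of $\delta$. That member minimizes $F_2$ among the minimizers of $F_1$. We show that such a solution determines all our choices.

*The minimizers of $F_1$.* Assign each of the $2p$ chosen vertices to a nearest facility. Chosen vertices of different blocks are at least $8L$ apart. A facility receiving $j$ vertices contributes at least $2L(j-1)$ to $F_1$. This is clear for $j\le2$, and strict for $j=0$. For $j\ge3$, summing the triangle inequality over all pairs gives a contribution of at least
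$$\frac{4Lj(j-2)}{j-1}>2L(j-1).$$
Hence $F_1\ge2Lp$, and equality requires every facility to receive exactly one pair $\{y_i,z_i\}$. So the minimizers are the solutions with one facility on each edge $[y_i,z_i]$.

*The minimizers of $F_2$ among these.* Let the facility of block $i$ be at distance $L+\tau_i$ from $y_i$, where $|\tau_i|\le L$. If $p$ is odd, put $\tau_{p+1}=-\tau_p$. For all $i\le P$,
$$d(X,g_i)=2L+\tau_i,\qquad d(X,h_i)=2L-\tau_i.$$
All vertices of the blocks are within distance $4L$ of $X$, and the pendant vertices give $f_c(X)\ge4L$.

For $r\ge4L$, put $\alpha_i=r-5L-\tau_i$. Then $f_c(X)\le r$ holds exactly when all $\alpha_i\ge0$ and, for all odd $i$ and all $s$, either $\alpha_i\ge s^2$ or $\alpha_{i+1}\ge(k+1-s)^2$. Equivalently, for each odd $i$ there is $\sigma\in\{0,\dots,k\}$ such that
$$\alpha_i\ge\sigma^2,\qquad \alpha_{i+1}\ge(k-\sigma)^2.$$

Write $\alpha(X)$ for the vector obtained with $r=f_c(X)$. Then $F_2(X)=\sum_i c_i(\alpha_i(X)+7L)$. Define $\alpha^*$ by $(\alpha^*_i,\alpha^*_{i+1})=(\sigma_i^2,(k-\sigma_i)^2)$ for odd $i$. The expression $c_i\sigma^2+c_{i+1}(k-\sigma)^2$ equals $k(\sigma-\sigma_i)^2$ plus a constant. Therefore
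$$F_2(X)\ge\sum_i c_i(\alpha_i^*+7L),$$
with equality only if $\alpha(X)=\alpha^*$.

This bound is attained. Take $r=5L$ if $p$ is even, and $r=5L+(\alpha_p^*+\alpha_{p+1}^*)/2$ if $p$ is odd. The values $\tau_i=r-5L-\alpha_i^*$ lie in $[-L,L]$, satisfy $\tau_{p+1}=-\tau_p$ when $p$ is odd, and give $f_c(X)\le r$.

So each minimizer determines the chosen edges and the numbers $\sigma_i$. A dominating family therefore has at least $(kk')^p(k-1)^{P/2}$ members. Finally, take $k=\lfloor n/C\rfloor$ and $k'=\lceil mk/n^2\rceil$, for a sufficiently large constant $C$. ◇

## 4. The new dominating family.

An **arc** is either an edge with an orientation or a single vertex, regarded as an arc of length zero. There are $2m+n=O(m)$ arcs. Fix a tuple of $p$ arcs, where arc $i$ goes from $y_i$ to $z_i$ and has length $l_i$. If $x_i$ is at position $t_i\in[0,l_i]$, measured from $y_i$, then

$$d(x_i,u)=\min\{t_i+d(y_i,u),\ l_i-t_i+d(z_i,u)\}.$$

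We describe a solution with maximum distance $r$ by the numbers $\alpha_i=r-t_i$, which say how far each facility reaches beyond $y_i$. They determine which users are covered through the vertices $y_i$, whatever the value of $r$.

Put $a_{iu}=d(y_i,u)$, and define the grid
$$A_i=\{-l_i\}\cup\{a_{iu}:u\in U\},\qquad A=A_1\times\dots\times A_p.$$
The radius needed to cover $u$ through one of the vertices $z_i$ is

$$\varphi_u(\alpha)=\min_i\ \max\Big\{\frac{\alpha_i+l_i+d(z_i,u)}2,\ d(z_i,u)\Big\}.$$

Add an artificial user $0$, with $a_{i0}=+\infty$ and $\varphi_0(\alpha)=\max_i\alpha_i$. All the functions $\varphi_u$ are nondecreasing.

Call $u\in U\cup\{0\}$ **pending** at $\alpha$ if $\alpha_i<a_{iu}$ for all $i$, and let
$$\rho(\alpha)=\max\{\varphi_u(\alpha):u\text{ is pending at }\alpha\}.$$
A pending user attaining this maximum is **critical** at $\alpha$. A vector $\alpha\in A$ is **efficient** if no other $\alpha'\in A$ satisfies $\alpha'\le\alpha$ and $\rho(\alpha')\le\rho(\alpha)$.

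Let $X(\alpha)$ be the solution with positions
$$t_i=\min\{\rho(\alpha)-\alpha_i,\ l_i\}.$$
The artificial user ensures that $t_i\ge0$. Moreover,
$$f_c(X(\alpha))\le\rho(\alpha).\tag{1}$$
Indeed, if $a_{iu}\le\alpha_i$ for some $i$, then $t_i+a_{iu}\le\rho(\alpha)$. Otherwise $u$ is pending, and the index $i$ attaining $\varphi_u(\alpha)$ gives $l_i-t_i+d(z_i,u)\le\rho(\alpha)$.

The proposed family $\mathcal F$ consists of the solutions $X(\alpha)$, for all tuples of arcs and all efficient $\alpha$.

**Proposition 2.** *The set $\mathcal F$ is a dominating family.*

**Proof.** Let $X^*$ be optimal for given $\lambda$ and demands, and put $r^*=f_c(X^*)$. For a facility at a vertex, take that vertex as its arc. For any other facility, take the edge containing it.

For each user, fix a nearest facility and the end of its arc used by a shortest path. The length of this route is an affine function of the position of that facility, and it bounds $d(X,u)$ from above. Hence there are constants $C,\gamma_1,\dots,\gamma_p$ such that all solutions on these arcs satisfy
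$$(1-\lambda)f_m(X)\le C-\sum_i\gamma_it_i,\tag{2}$$
with equality at $X^*$. Take $\gamma_i=0$ for arcs of length zero, and orient the other arcs so that $\gamma_i\ge0$. Put $\Gamma=\sum_i\gamma_i$.

Move every facility that is interior to an edge a small distance $\delta$ towards $z_i$. Then $f_c$ grows by at most $\delta$, so by (2) the objective changes by at most $(\lambda-\Gamma)\delta$. Optimality gives $\lambda\ge\Gamma$.

Put $\alpha_i^*=r^*-t_i^*$, which is at least $r^*-l_i\ge-l_i$. A real user pending at $\alpha^*$ is within distance $r^*$ of some facility $i$ through $z_i$. Also $\varphi_0(\alpha^*)\le r^*$. Thus $\rho(\alpha^*)\le r^*$. Rounding $\alpha^*$ down to the grid $A$ keeps the same pending users, so it does not increase $\rho$. The set
$$\{\alpha\in A:\alpha\le\alpha^*,\ \rho(\alpha)\le r^*\}$$
is therefore nonempty. Any minimal element $\alpha$ of it is efficient.

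Let $r=\rho(\alpha)$, and let $t_i$ be the positions of $X(\alpha)$. Then $r-t_i=\max\{\alpha_i,r-l_i\}\le\alpha_i^*$. By (1) and (2),

$$f_\lambda(X(\alpha))\le C+(\lambda-\Gamma)r+\sum_i\gamma_i(r-t_i)\le C+(\lambda-\Gamma)r^*+\sum_i\gamma_i\alpha_i^*=f_\lambda(X^*).\quad◇$$

It remains to count the efficient vectors. We use three lemmas.

**Lemma 1.**

1) *Let $\beta$ be efficient, and let $\alpha\in A$ satisfy $\alpha\le\beta$ and $\alpha\ne\beta$. If $u$ is critical at $\alpha$, then $\alpha_i<a_{iu}\le\beta_i$ for some $i$.*
2) *Two incomparable efficient vectors are separated by a corner with thresholds $a_{iu}$ and $a_{ju}$, for some $u\in U$ and $i\ne j$.*

**Proof.** If 1) failed, then $u$ would be pending at $\beta$. This would give $\rho(\beta)\ge\varphi_u(\beta)\ge\varphi_u(\alpha)=\rho(\alpha)$, contradicting the efficiency of $\beta$.

For 2), let $\alpha$ be the coordinatewise minimum of the two vectors $\beta,\beta'$, and let $u$ be critical at $\alpha$. By 1), there are $i,j$ with $\alpha_i<a_{iu}\le\beta_i$ and $\alpha_j<a_{ju}\le\beta'_j$. Then $\alpha_i=\beta'_i$ and $\alpha_j=\beta_j$, and so $i\neq j$. ◇

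From now on let $k=\lceil\sqrt n\rceil$. A **box** is a product $I_1\times\dots\times I_p$ of intervals of $A_1,\dots,A_p$. We say that user $u$ splits side $i$ of the box if $a_{iu}$ splits $I_i$. The next lemma is the partition of Overmars and Yap (1991).

**Lemma 2.** *The grid $A$ can be partitioned into $O(n^{p/2})$ boxes with the following properties. Each side of a box has at most $k$ elements and is split by fewer than $k$ users. No user splits two sides of the same box.*

**Proof.** Cutting $A_i$ at $a$ means dividing its elements smaller than $a$ from the others. Sort the values $a_{iu}$, with repetitions, and cut at every $k$-th one. Each resulting interval is split by fewer than $k$ users. Each of its elements, except the first, is the value $a_{iu}$ of such a user. So it has at most $k$ elements.

Choose $I_1$ among these intervals of $A_1$. Once $I_1,\dots,I_{i-1}$ are chosen, cut $A_i$ further at $a_{iu}$ for every user $u$ that splits one of them. Choose $I_i$ among the resulting intervals, of which there are at most $ik+1$. The possible sequences of choices give the partition. ◇

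**Lemma 3.** *Fix a dimension $D\ge1$ and $\varepsilon>0$. If every two points of a set $M\subset\mathbb R^D$ are separated by one of $n\ge 1$ given corners, then $|M|=O(n^{\lfloor D/2\rfloor+\varepsilon})$.*

The proof is in the appendix.

**Proposition 3.** *For each tuple of arcs, the number of efficient vectors is $O(n^{(p+1)/2})$. If $p$ is even, it is $O(n^{p/2+\varepsilon})$.*

**Proof.** By Lemma 1(2) and Lemma 2, the efficient vectors in one box are pairwise comparable. They form a chain, which has at most $pk$ elements. This proves the first bound.

Now let $p$ be even. Set aside the largest efficient vector of each box; there are $O(n^{p/2})$ of these. We divide the remaining vectors into classes, and each class into levels to which Lemma 3 applies.

*The classes.* For each $i$, order the users by $a_{iu}$, breaking ties arbitrarily. Let $\pi_i(u)$ be the position of $u$ in this order. Let $R_i(\alpha)$ be the number of users $v$ with $a_{iv}\le\alpha_i$. Thus $\alpha_i<a_{iu}$ if and only if $R_i(\alpha)<\pi_i(u)$.

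For a remaining vector $\alpha$, fix a critical user $u(\alpha)$. There is a larger efficient vector $\beta$ in the same box. By Lemma 1(1), we have $\alpha_i<a_{i,u(\alpha)}\le\beta_i$ for some $i$. Every user whose position lies in
$$J=(R_i(\alpha),\ \pi_i(u(\alpha))]$$
splits side $i$ of the box. So $J$ contains at least one and fewer than $k$ integers.

Let $h$ be the power of two such that $J$ contains at least $h$ and fewer than $2h$ integers. Let $\theta$ be a multiple of $h$ in $J$. Assign $\alpha$ to the class $(i,h,\theta)$. For given $i$ and $h$ there are at most $n/h$ classes. Every member of the class $(i,h,\theta)$ satisfies
$$\theta-2h<R_i(\alpha)<\theta\le\pi_i(u(\alpha))<\theta+2h.\tag{3}$$

Fix a class, and let $W$ be the set of users $v$ with $|\pi_i(v)-\theta|<2h$. Then $|W|<4h$. Any two distinct members $\alpha,\beta$ of the class satisfy one of the following.

- a) For some $v\in W$ and $j\ne i$, the number $a_{jv}$ splits $\{\alpha_j,\beta_j\}$.
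- b) They are separated by a corner with thresholds $a_{jv},a_{j'v}$, where $v\in U$ and $j,j'\ne i$.

To see this, suppose first that $\alpha\le\beta$. Apply Lemma 1(1) to $u(\alpha)$, which belongs to $W$. The coordinate it supplies is not $i$, because $R_i(\beta)<\theta\le\pi_i(u(\alpha))$. So a) holds.

If $\alpha$ and $\beta$ are incomparable, take the user $v$ and the corner supplied by Lemma 1(2). If the corner avoids coordinate $i$, then b) holds. Otherwise $\pi_i(v)$ lies between $R_i(\alpha)$ and $R_i(\beta)$. Then $v\in W$ by (3), and the other coordinate of the corner gives a).

*The levels.* Define the level of $\alpha$ as the number of pairs $(j,v)$ with $j\ne i$, $v\in W$ and $a_{jv}\le\alpha_j$. There are $O(h)$ levels.

Suppose that $\alpha$ and $\beta$ have the same level and satisfy a), say with $\alpha_j<a_{jv}\le\beta_j$. Since the levels are equal, there are $j'\ne i$ and $v'\in W$ with $\beta_{j'}<a_{j'v'}\le\alpha_{j'}$. Necessarily $j'\ne j$. So the corner with thresholds $a_{jv},a_{j'v'}$ separates the two vectors.

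There are $O(h^2)=O(n)$ corners of this last kind, because $h<k$. There are also $O(n)$ corners of kind b). None of them involves coordinate $i$. After deleting that coordinate, the vectors of one level are therefore distinct and pairwise separated by $O(n)$ corners in dimension $p-1$. As $p-1$ is odd, Lemma 3 bounds their number by $O(n^{(p-2)/2+\varepsilon})$.

For each of the $O(\log n)$ pairs $(i,h)$, we obtain
$$O\big((n/h)\cdot h\cdot n^{(p-2)/2+\varepsilon}\big)=O(n^{p/2+\varepsilon})$$
vectors. Since $\varepsilon$ is arbitrary, the logarithm can be absorbed. ◇

**Proof of Theorem 1.** There are $O(m^p)$ tuples of arcs. Propositions 2 and 3 give the upper bounds, and Proposition 1 gives the lower bounds. ◇

The family $\mathcal F$ also contains an optimum of every continuous, concave, nondecreasing function of $f_c(X)$ and the distances $d(X,u)$, defined on the nonnegative orthant. Such a function is an infimum of affine functions with nonnegative coefficients, and each of those is minimized in $\mathcal F$.

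Lemma 3 also applies to two related models.

**Proposition 4.** *Fix $p$ and $\varepsilon>0$.*

1) *Given feasible distance limits $r_u$, consider minimizing $f_m$ subject to $d(X,u)\le r_u$ for all $u$. There is a family of $O(m^pn^{\lfloor p/2\rfloor+\varepsilon})$ solutions that contains an optimum for all demands.*
2) *Given center weights $b_u>0$, replace $f_c$ by $\max_u b_u\,d(X,u)$. There is a family of $O(m^pn^{\lceil p/2\rceil+1+\varepsilon})$ solutions that contains an optimum for every $\lambda$ and all demands.*

**Proof.** 1) Take the edges of an optimal solution and orient them as for (2), with $\lambda=0$. By (2), its position vector can be replaced by any maximal feasible vector above it. So it suffices to count the maximal feasible vectors for one tuple of arcs.

Let $t,t'$ be two of them. Their coordinatewise maximum violates the limit of some user $u$. Moving towards $z_i$ preserves coverage through $z_i$. Hence both $t$ and $t'$ cover $u$ through initial vertices of arcs, and there are $i,j$ with
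$$t_i\le r_u-a_{iu}<t'_i,\qquad t'_j\le r_u-a_{ju}<t_j.$$
Thus $-t$ and $-t'$ are separated by one of $O(n)$ corners, and Lemma 3 applies.

2) Fix the edges and routes of an optimal solution. Let $\ell_u(t)$ be the affine length of the route of $u$. Minimize $\lambda r+(1-\lambda)\sum_uw_u\ell_u(t)$ subject to $b_u\ell_u(t)\le r$ and $0\le t_i\le l_i$.

An optimal vertex of this linear program gives an optimal solution. It has $p+1$ independent tight constraints, each involving just one $t_i$. Two of them involve the same $t_i$, and they determine $(x_i,r)$. There are $O(mn^2)$ possibilities for this pair.

Given the pair, impose the limit $r/b_u$ on the users that $x_i$ does not cover. The objective of the linear program is affine in the other $p-1$ positions. So the argument of 1) leaves $O(m^{p-1}n^{\lfloor(p-1)/2\rfloor+\varepsilon})$ choices for them. ◇

## 5. The algorithm.

Lemma 1 shows how to find the efficient vectors of a box. Start at its least vector and repeatedly step to the threshold of a critical user. We count arithmetic operations and comparisons at unit cost.

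**Algorithm PCDN.**

**Step 0.** Compute the distances between vertices. Do steps 1 to 4 for every tuple of $p$ arcs, and return the best solution found.

**Step 1.** Build the partition of Lemma 2. Do steps 2 to 4 for each box.

**Step 2.** Let $\alpha$ be the least vector of the box.

**Step 3.** Compute $\rho(\alpha)$, a critical user $u$, and $f_\lambda(X(\alpha))$. Keep $X(\alpha)$ if it is the best solution so far.

**Step 4.** If $u$ splits no side, the box is finished. Otherwise let $i$ be the side that it splits, set $\alpha_i=a_{iu}$, and return to step 3.

**Theorem 2.** *For every fixed $p$, Algorithm PCDN solves the $p$-facility centdian problem of section 2 in time $O(m^pn^{(p+1)/2}\log^c n)$, where $c$ depends only on $p$. The family $\mathcal F$ can be listed within the same time.*

**Proof.** Step 4 keeps $\alpha$ in the box and strictly increases one coordinate. So at most $pk$ vectors are visited per box.

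Let $\beta$ be an efficient vector of the box. Initially $\alpha\le\beta$. While $\alpha\le\beta$ and $\alpha\ne\beta$, Lemma 1(1) gives $\alpha_j<a_{ju}\le\beta_j$ for some $j$. Then $j$ is the unique side split by $u$, so the search continues and step 4 preserves $\alpha\le\beta$. Hence $\beta$ is visited. Correctness follows from Proposition 2.

Step 0 takes $O(mn\log n)$ time. Step 1 takes $O((n+n^{p/2})\log n)$ time per tuple. It remains to perform step 3 in polylogarithmic time. We use range trees (Bentley, 1980): in fixed dimension, after near-linear preprocessing, they return the sum or the maximum of values attached to the points in an orthogonal range, in polylogarithmic time.

Each of $\varphi_u(\alpha)$ and $d(X,u)$ is selected from $2p$ numbers according to their order. These numbers have the form $\xi_j+\eta_{ju}$, where $\xi_j$ depends only on the query and $\eta_{ju}$ only on the user. Represent user $u$ by the point whose coordinates are all the differences $\eta_{ju}-\eta_{j'u}$ and all the $a_{iu}$.

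Break ties by index. The users that give any one of the $(2p)!$ orders then form an orthogonal range, and so do the pending users among them. Within such a range, the selected index $j$ is constant. Maxima of $\eta_{ju}$, together with $\varphi_0(\alpha)$, give $\rho(\alpha)$, a critical user and $f_c$. Sums of $w_u$ and of $w_u\eta_{ju}$ give $f_m$. So step 3 needs a constant number of queries.

Finally, a visited vector $\alpha$ fails to be efficient exactly when another visited vector $\beta$ has $\beta\le\alpha$ and $\rho(\beta)\le\rho(\alpha)$. A range tree on the visited pairs $(\alpha,\rho(\alpha))$ tests this, and so lists $\mathcal F$. ◇

For $p=2$ the time is $O(m^2n^{3/2}\log^cn)$, compared with $O(m^2n^4)$ in Pérez-Brito, Moreno-Pérez and Rodríguez-Martín (1998). For odd $p$, Proposition 1 shows that the time is optimal, up to logarithmic factors, among algorithms that enumerate a dominating family.

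## 6. Conclusions.

The shared maximum distance forces new points into the dominating sets of the centdian problem, but few combinations of these points are ever needed. For fixed $p$ and an unweighted center term, their worst-case number is $m^pn^{\lceil p/2\rceil+o(1)}$. One family of this size serves every value of $\lambda$, all demands and all continuous nondecreasing concave transport costs.

Three gaps remain. For even $p$, we do not know whether the factor $n^\varepsilon$ can be removed. Also for even $p$, the algorithm takes about $\sqrt n$ times longer than the size bound for the family. With center weights, the bounds of Propositions 1 and 4 differ by a factor $n^{1+\varepsilon}$.

The lower bound concerns families that must serve all demands. It is not a lower bound on the time needed to solve a single instance by other methods.

## 7. Appendix.

Here we prove Lemma 3, in a stronger form suited to induction.

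Given a finite set of corners in $\mathbb R^D$, let $n_{ij}$ be the number of type $\{i,j\}$. Let $G$ be the graph on $\{1,\dots,D\}$ whose edges are the pairs with $n_{ij}>0$. The weight $\omega(\mu)$ of a matching $\mu$ of $G$ is the product of its numbers $n_{ij}$. The empty matching has weight 1. Let $\Phi$ be the largest weight of a matching. A list of points, possibly with repetitions, is **free** if no corner separates two of its members.

**Lemma 4.** *For every $D$ and every $\varepsilon\in(0,1)$ there is $c>0$ such that, for any finite set of corners, every list $M$ of $\nu\ge1$ points has a free sublist of at least $c\,\nu^{1-\varepsilon}\Phi^{-1-\varepsilon}$ points.*

Under the hypothesis of Lemma 3, free sublists have at most one point, and $\Phi\le n^{\lfloor D/2\rfloor}$. Lemma 4 then gives $\nu=O(n^{\lfloor D/2\rfloor(1+\varepsilon)/(1-\varepsilon)})$ for every finite subset of $M$. As $\varepsilon$ is arbitrary, Lemma 3 follows.

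**Proof of Lemma 4.** We use induction on $D$. For $D=1$ there are no corners. Let $D\ge2$.

Suppose first that $G$ is disconnected. Divide the coordinates into two nonempty groups with no edge between them. Then $\Phi=\Phi_1\Phi_2$, where $\Phi_1,\Phi_2$ are the values for the two groups. Apply the lemma with $\varepsilon/2$ to the projection of $M$ on the first group. Apply it again to the projection of the resulting sublist on the second group. This proves the bound for disconnected $G$, with some constant $c_0>0$.

Choose an integer $b\ge2$ with $b^{2\varepsilon}\ge D$. Choose an integer $S\ge2D$ so large that
$$2^{\varepsilon(S/D-1)}\ge K^{18},\qquad\text{where }K=2^{D+1}(S+1)^D.\tag{4}$$
Put $T=b^DK^S$, and decrease $c_0$ so that $c_0\le2^{-S}$.

We prove the bound with $c=c_0T^{-e}$, where $e$ is the number of edges of $G$. This suffices, since $e\le D^2$. We use a second induction, on $\nu$ plus the number of corners. If $\nu\le2^S$, a single point is enough. So assume that $\nu>2^S$ and that $G$ is connected. We distinguish three cases.

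**Case 1).** *Some edge has $n_{ij}<T$.*

Cut coordinate $i$ at the thresholds of the corners of that type. This gives at most $T$ slabs, and one of them contains at least $\nu/T$ points. Those corners separate no two points of this slab, so we delete them. This lowers $e$ by one and does not increase $\Phi$. Induction gives the bound.

**Case 2).** *For some vertex $i$, every matching that misses $i$ has weight at most $\Phi/b$.*

For each neighbor $j$ of $i$, make at most $b$ cuts in coordinate $i$, so that at most $n_{ij}/b$ corners of type $\{i,j\}$ have their $i$-threshold in the interior of any one slab. Altogether there are at most $Db$ slabs.

Keep a slab with at least $\nu/(Db)$ points. Delete the corners that involve $i$ and whose $i$-threshold is not in its interior. Every matching now has weight at most $\Phi/b$; in particular, some corner was deleted. Induction gives a free sublist of size at least
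$$c\,\big(\nu/(Db)\big)^{1-\varepsilon}(\Phi/b)^{-1-\varepsilon}\ge c\,\nu^{1-\varepsilon}\Phi^{-1-\varepsilon}.$$

**Case 3).** *Every edge has $n_{ij}\ge T$, and every vertex is missed by a matching of weight greater than $\Phi/b$.*

We shall cut $M$ by a grid and unite free sublists from the cells of an increasing chain.

*(a) Every matching that misses two vertices has weight at most $\Phi/K^S$.*

This is a weighted form of the exchange argument in Gallai's lemma (see Lovász and Plummer, 1986). We show by induction on $\ell$ that, if $\mu$ misses vertices $i,j$ at distance $\ell$ in $G$, then
$$\omega(\mu)\le b^{\ell-1}\Phi/T.$$
For $\ell=1$, add the edge $\{i,j\}$ to $\mu$.

For $\ell>1$, let $z$ be an interior vertex of a shortest path from $i$ to $j$. If $\mu$ misses $z$, induction applies directly. Otherwise take a matching $\mu'$ that misses $z$ and has weight greater than $\Phi/b$. Exchange the edges of $\mu$ and $\mu'$ along the maximal alternating path that starts at $z$. This gives matchings $\bar\mu$ and $\bar\mu'$ with the same product of weights.

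The vertices $i$ and $j$ can lie on that path only as its other end. So $\bar\mu$ misses $z$ and at least one of $i,j$. Therefore
$$\omega(\mu)=\omega(\bar\mu)\,\omega(\bar\mu')/\omega(\mu')\le b\,\omega(\bar\mu)\le b^{\ell-1}\Phi/T.$$
Since $\ell<D$, assertion (a) follows.

*(b) Choice of the grid.*

In each coordinate, rank the points from $0$ to $\nu-1$, breaking ties arbitrarily. Let $s$ be a vector of nonnegative integers. Place a point of rank $R$ in coordinate $i$ in interval number $\lfloor2^{s_i}R/\nu\rfloor$. An **$s$-cell** is given by one interval in each coordinate. Let $\nu_s(q)$ be the number of points in the $s$-cell of $q$. It is nonincreasing in $s$.

Call $q$ **regular** if $\nu_{s+\mathbf 1}(q)\ge\nu_s(q)/K$ for all $s\in\{0,\dots,S\}^D$, where $\mathbf 1=(1,\dots,1)$. Each $s$-cell consists of at most $2^D$ cells for $s+\mathbf 1$. So, for a given $s$, the condition fails for at most $2^D\nu/K$ points. By the choice of $K$, at least $\nu/2$ points are regular.

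For regular $q$ and $s,s'\in\{0,\dots,S\}^D$, we have $\nu_s(q)\ge\nu/K^S$, and
$$\nu_{s'}(q)\ge\nu_s(q)/K\quad\text{whenever }\max_i|s_i-s_i'|\le1.\tag{5}$$

An **$i$-line** is the union of the $s$-cells that have prescribed intervals in all coordinates other than $i$. It is itself a cell, for the vector obtained from $s$ by replacing $s_i$ with 0. Let $m_i(q,s)$ be the number of points in the $i$-line containing $q$.

Fix a regular $q$, and consider the integer vectors $s\ge0$ with $\sum_is_i=S$. If $s_i=0$, then $m_i(q,s)=\nu_s(q)\le m_j(q,s)$ for all $j$. So we can label $s$ with an index $i$ that maximizes $m_i(q,s)$ and has $s_i>0$.

Take the standard triangulation of the simplex on these integer points, in which adjacent vertices differ by at most one in each coordinate. By Sperner's lemma, some small simplex carries all $D$ labels. Let $s$ be one of its vertices, and let $s^i$ be its vertex with label $i$. By (5), for all $i$ and $j$,
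$$m_i(q,s)\ge m_i(q,s^i)/K\ge m_j(q,s^i)/K\ge m_j(q,s)/K^2.$$
Hence there is a power of two $L$, with $1\le L\le K^S$, such that
$$\frac{\nu}{2L}<m_i(q,s)\le\frac{K^2\nu}{L}\qquad(i=1,\dots,D).\tag{6}$$

There are at most $(S+1)^D(1+S\log_2K)\le K^3/2$ pairs $(s,L)$. So one pair satisfies (6) for all points of a sublist $M_1$ with $|M_1|\ge\nu/K^3$. Fix this pair.

By (6), fewer than $2L$ lines of each direction meet $M_1$. Also, some $s_i$ is at least $S/D$, and $\nu>2^S$. So every cell $Q$ contains
$$\nu_Q\le2^{1-S/D}\nu<\nu\tag{7}$$
points.

*(c) Many points lie in cells with few corners.*

For a cell $Q$, keep the corners of type $\{i,j\}$ whose thresholds split the coordinate values of its $i$-th and $j$-th intervals, respectively. No other corner separates two points of $Q$. Let $\omega_Q(\mu)$ and $\Phi_Q$ be the resulting weights and their maximum. Write $Q(q)$ for the cell of $q$. We claim that every matching $\mu$ of $G$ satisfies
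$$\sum_{q\in M_1}\omega_{Q(q)}(\mu)\le K^2\nu\,\Phi/L.\tag{8}$$

A threshold splits at most one interval of its coordinate. Suppose that $\mu$ misses exactly one vertex $j$. Then $\omega_Q(\mu)$ is constant along each $j$-line, and its sum over the $j$-lines is at most $\omega(\mu)\le\Phi$. So (8) follows from the upper bound in (6).

If $\mu$ misses no vertex, the same argument applies to cells, since each cell is contained in a line. If $\mu$ misses at least two vertices, then (a) gives $\omega_Q(\mu)\le\Phi/K^S\le\Phi/L$. This proves (8).

There are at most $D!\le K$ matchings. So the average of $\Phi_{Q(q)}$ over $M_1$ is at most $K^6\Phi/L$. Let $\mathcal C$ be the set of cells that meet $M_1$ and satisfy
$$\Phi_Q\le K^7\Phi/L.\tag{9}$$
These cells contain at least half of $M_1$, and hence at least $\nu/(2K^3)$ points.

*(d) Choice of the chain.*

Let $\sigma_i$ send a cell of $\mathcal C$ to the next cell of $\mathcal C$ on the same $i$-line, if there is one. This partial map is injective, and it is undefined on fewer than $2L$ cells. The composition $\sigma_D\circ\dots\circ\sigma_1$ is therefore injective, and undefined on fewer than $2DL$ cells. It strictly increases every interval number.

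Its orbits partition $\mathcal C$ into fewer than $2DL$ chains, each strictly increasing in every coordinate. One of these chains contains at least
$$\frac{\nu}{4DK^3L}\ge\frac{\nu}{K^4L}$$
points.

By (7), induction applies in each cell of this chain. It applies with a constant at least $c$, because no new type of corner appears. Points in different cells of the chain are comparable, so the union of the resulting free sublists is free. By (7), (9) and (4), its size is at least

$$\sum_Q c\,\nu_Q^{1-\varepsilon}\Phi_Q^{-1-\varepsilon}\ \ge\ c\,\frac{\nu}{K^4L}\big(2^{1-S/D}\nu\big)^{-\varepsilon}\Big(\frac{K^7\Phi}{L}\Big)^{-1-\varepsilon}\ \ge\ c\,\nu^{1-\varepsilon}\Phi^{-1-\varepsilon}.\quad◇$$

## References

Bayer, D., Peeva, I. & Sturmfels, B. (1998). Monomial resolutions. *Mathematical Research Letters*, **5**, 31-46.

Bentley, J.L. (1980). Multidimensional divide-and-conquer. *Communications of the ACM*, **23**, 214-229.

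Bhattacharya, B. & Shi, Q. (2014). Improved algorithms to network p-center location problems. *Computational Geometry*, **47**, 307-315.

Boissonnat, J.-D., Sharir, M., Tagansky, B. & Yvinec, M. (1998). Voronoi diagrams in higher dimensions under certain polyhedral distance functions. *Discrete & Computational Geometry*, **19**, 485-519.

Hakimi, S.L. (1964). Optimum locations of switching centers and the absolute centers and medians of a graph. *Operations Research*, **12**, 450-459.

Halpern, J. (1976). The location of a center-median convex combination on an undirected tree. *Journal of Regional Science*, **16**, 237-245.

Halpern, J. (1978). Finding minimal center-median convex combination (cent-dian) of a graph. *Management Science*, **24**, 535-544.

Hooker, J.N., Garfinkel, R.S. & Chen, C.K. (1991). Finite dominating sets for network location problems. *Operations Research*, **39**, 100-118.

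Kalcsics, J., Nickel, S. & Puerto, J. (2003). Multifacility ordered median problems on networks: a further analysis. *Networks*, **41**, 1-12.

Kariv, O. & Hakimi, S.L. (1979). An algorithmic approach to network location problems, I and II. *SIAM Journal on Applied Mathematics*, **37**, 513-560.

Lovász, L. & Plummer, M.D. (1986). *Matching Theory*. North-Holland.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. *Mathematika*, **17**, 179-184.

Overmars, M.H. & Yap, C.-K. (1991). New upper bounds in Klee's measure problem. *SIAM Journal on Computing*, **20**, 1034-1045.

Pérez-Brito, D. & Moreno-Pérez, J.A. (2000). The generalized p-centdian on network. *Top*, **8**, 265-285.

Pérez-Brito, D., Moreno-Pérez, J.A. & Rodríguez-Martín, I. (1997). Finite dominating set for the p-facility cent-dian network location problem. *Studies in Locational Analysis*, **11**, 27-40.

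Pérez-Brito, D., Moreno-Pérez, J.A. & Rodríguez-Martín, I. (1998). The 2-facility centdian network problem. *Location Science*, **6**, 369-381.

Tamir, A., Pérez-Brito, D. & Moreno-Pérez, J.A. (1998). A polynomial algorithm for the p-centdian problem on a tree. *Networks*, **32**, 255-262.
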